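# Polynomial batches of evaluations give deterministic methods only a constant worst-case speedup for bounded monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing by convolution involves an $n$-dimensional integral, which a deterministic method has to replace by a finite batch of evaluations. We study how much such batches can help. Consider monotone variational inequality problems on the unit ball of $\Re^n$ with $\|F\|\le1$, and measure accuracy by the dual gap function. We prove that, for large $n$ and small $\varepsilon$, the worst-case complexity of deterministic methods that evaluate $F$ at up to $\exp(cn^{1/9})$ points per round is
$$\Theta\big(\min\{\varepsilon^{-2},\ n\ln(2+1/(n\varepsilon^2))\}\big)$$
rounds. This is the same order as with one point per round. The lower bound already holds for gradients of smooth convex functions, with all derivatives available. For deterministic methods with these batch sizes and accuracy $\varepsilon\le n^{-2}$, it also settles Nemirovski's problem on parallel convex minimization over the cube. It follows that the known parallel speedups obtained by randomized smoothing cannot be derandomized with such batches. A related bound holds for a constant map $F$ when the constraint set is accessed by projecting points of a bounded region.

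*Keywords:* Variational inequalities; Smoothing; Parallel complexity; Lower bounds

## 1. Introduction

Convolution is one of the oldest devices for making a nonsmooth problem smooth. This paper concerns what can be gained from it, or from any other use of many evaluations at once, when no random sampling is allowed. Given a nonempty closed convex set $X\subseteq\Re^n$ and a continuous map $F$, the variational inequality problem (VIP) asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X.\tag{1.1}$$
Sun and Qi [18] rewrote (1.1) as an equation involving the Euclidean projection $\Pi_X$. They obtained Newton methods for general $X$ by replacing $\Pi_X$ with
$$\int_{\Re^n}\Pi_X(x-\mu y)\Phi(y)\,dy,\tag{1.2}$$
where $\Phi$ is a kernel and $\mu>0$. They pointed out that this integral is the obstacle to using their method. Computable substitutes are available when $X$ comes with explicit constraints [17] or with a barrier [6].

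If the data can only be evaluated, then a quadrature rule for (1.2), a finite difference Jacobian and a smoothed value of $F$ all amount to a batch of evaluations. So the underlying question is whether some deterministic choice of $K$ points per iteration is worth substantially more than a single point.

For convex minimization this question goes back to Nemirovski [14]. For convex functions from the cube to $[0,1]$, where one point per round requires $\Theta(n\ln(1/\varepsilon))$ rounds, he proved the lower bound $\Omega((n/\ln(2Kn))^{1/3}\ln(1/\varepsilon))$. Related bounds were given in [1,7]. For Lipschitz convex functions on the ball, Bubeck et al. [3] proved that $\Omega(\varepsilon^{-2})$ rounds are needed as long as $\varepsilon^{-2}$ is at most about $\sqrt n$. Their bound applies to randomized methods, and we know of no stronger published bound for deterministic ones.

In the other direction, Monte Carlo evaluation of a convolution reduces the number of rounds to $\widetilde O(n^{1/4}/\varepsilon)$ [8] and to $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ [3,5,11].

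We show that for deterministic methods the gain is at most a constant factor. Put
$$\mathcal N(m,\varepsilon):=\min\big\{\varepsilon^{-2},\ m\ln\big(2+1/(m\varepsilon^2)\big)\big\}.\tag{1.3}$$
Let $X$ be the unit ball, let $F$ be monotone with $\|F\|\le1$, and let $n$ be large and $\varepsilon$ small. For every $K\le\exp(cn^{1/9})$, where $c>0$ is an absolute constant, the deterministic worst-case complexity is $\Theta(\mathcal N(n,\varepsilon))$ rounds. For all $K\le e^{cn}$, the lower bound holds with $n/\ln(2Kn)$ in place of $n$.

In particular, at $\varepsilon=n^{-1/2}$ and with polynomial batches, deterministic minimization of Lipschitz convex functions needs $\Omega(n)$ rounds, while $\widetilde O(n^{2/3})$ rounds suffice with sampling. This is analogous to the gap between deterministic and randomized volume computation [2].

Section 2 fixes the model and collects some tools. Section 3 constructs a strategy for answering batches of queries and turns it into hard convex functions. The complexity bounds and their consequences are proved in Section 4, and Section 5 states what remains open.

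## 2. Preliminaries

Throughout, $B$ is the closed Euclidean unit ball and $B(z,r)=z+rB$. Constants denoted by $c$, $C$, $m_0$, $n_0$ or $\varepsilon_0$, and those hidden in $O(\cdot)$, are absolute.

### 2.1. Parallel methods

For continuous monotone $F$, the dual gap function
$$\operatorname{gap}(x):=\sup_{y\in X}\langle F(y),x-y\rangle$$
is nonnegative on $X$ and vanishes exactly at the solutions of (1.1). Unless stated otherwise, $X=B$.

A *deterministic $K$-parallel method* works in rounds. In each round it chooses at most $K$ points of $\Re^n$, as an arbitrary function of the previous answers, and receives the values of $F$ at these points. After the last round it outputs a point $\hat x$. Only rounds are counted.

Let $\mathcal F$ be the class of $C^\infty$ convex $1$-Lipschitz functions on $\Re^n$ that have a minimizer in $B$. Our lower bounds concern $F=\nabla f$ with $f\in\mathcal F$. They remain valid if a query at $z$ reveals the germ of $f$ at $z$, and hence the value and all derivatives there.

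### 2.2. Convolution

We use local smoothing in the spirit of [10]. Let $f$ be convex and $1$-Lipschitz, and let $\delta>0$. Define $\mathcal S_\delta f$ as the convolution of the Moreau envelope
$$x\mapsto\min_y\{f(y)+\|x-y\|^2/(2\delta)\}$$
with a fixed nonnegative $C^\infty$ kernel of integral one supported in $\delta B$. The minimum is attained in $B(x,\delta)$. The standard properties of the two operations therefore give the following.

**Proposition 2.1.** *The function $\mathcal S_\delta f$ is convex, $C^\infty$ and $1$-Lipschitz, its gradient is $(1/\delta)$-Lipschitz, and $|\mathcal S_\delta f-f|\le2\delta$. Its restriction to $B(z,\delta)$ depends only on the restriction of $f$ to $B(z,3\delta)$.*

### 2.3. Concentration

**Proposition 2.2.** *Let $\mu$ be a Gaussian measure with covariance $a^2I$, conditioned on a convex set of positive volume. For every $1$-Lipschitz function $\phi$ and every $t>0$,*
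$$\operatorname{Var}_\mu\phi\le a^2,\qquad \mu\{\phi-\mathbb E_\mu\phi>t\}\le e^{-t^2/(2a^2)}.$$

These are the Gaussian Poincaré and concentration inequalities, transferred to $\mu$ by Caffarelli's contraction theorem [4].

We also use the entropy inequality. For probability vectors $\pi^1,\pi^0$, with $\pi^0$ positive, and any function $\xi$,
$$\mathbb E_{\pi^1}\xi\le \mathrm{KL}(\pi^1\|\pi^0)+\ln\mathbb E_{\pi^0}e^{\xi}.\tag{2.1}$$

## 3. A resisting strategy

As in [14], each round is answered by linear functions built from one new direction $v$. These functions must stay below the values already reported. In [3] a radial "wall" is used for this purpose.

Here every query receives its own linear function, with slope proportional to $s+Dv$. The vector $s$ is short, and the projector $D$ removes a few directions that depend on the query. With this correction, the loss per round is of second order in the correlation between $v$ and the earlier queries.

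### 3.1. Tilts

Let $E\subseteq\Re^d$ be a subspace with orthogonal projector $P$. Let $G\subseteq E$ be a compact convex set containing $0$, and let $\rho(x):=\max_{s\in G}\langle s,x\rangle$. Fix $\theta,\omega>0$ and an integer $k\ge1$.

**Definition 3.1.** A *tilt* for a unit vector $u\in E$ is a pair $(s,D)$, where $s\in G$ and $D$ is an orthogonal projector with range in $E$, such that
$$\langle s,u\rangle=\rho(u),\qquad Du=0,\qquad \operatorname{rank}(P-D)\le k,$$
and
$$\langle s,x\rangle+\theta\|Dx\|\le(1+\omega)\rho(x)\quad\text{for all }x\in\Re^d.\tag{3.1}$$

**Lemma 3.2.** *If $G=E\cap\alpha B$, then $(\alpha u,\ P-uu^{\mathrm T})$ is a tilt for $u$, with $k=1$ and $\omega=\theta^2/(2\alpha^2)$.*

**Proof.** By the Cauchy–Schwarz inequality, the left side of (3.1) is at most $(\alpha^2+\theta^2)^{1/2}\|Px\|$. Since $\rho(x)=\alpha\|Px\|$, the claim follows. □

Lemma 3.2 alone would lose a factor $\ln(2Kn)$ in the final bound. The next lemma avoids this loss by letting the queries shape the set $G$. The interplay between entropy and the small eigenvalues of a covariance matrix resembles that in [9].

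**Lemma 3.3.** *Let $U\subset B$ be a finite set containing $0$, and let $\kappa,H>0$ satisfy $\theta\ln|U|\le H/2$. Define*
$$\Psi(s):=\theta\ln\sum_{w\in U}e^{\langle s,w\rangle/\theta}+\frac{\|s\|^2}{2\kappa},\qquad G:=\{s\in E\mid\Psi(s)\le H\}.$$
*Then, for every $1\le k\le d$, each unit vector $u\in U\cap E$ has a tilt $(s,D)$ with*
$$\omega=\frac{2\theta}{kH}+\frac{\theta^2}{\kappa H},\qquad \|s\|^2\le H^2+2\kappa\theta\ln|U|.\tag{3.2}$$

**Proof.** The set $G$ is compact because $0\in U$, and $\Psi(0)\le H/2$. Let $s$ maximize $\langle\cdot,u\rangle$ over $G$.

Put $\tau:=H-\theta\ln|U|-H^2/(2\kappa)$. If $\tau\ge0$, then $\Psi(\tau u)\le\tau+\theta\ln|U|+\tau^2/(2\kappa)\le H$. Hence $\langle s,u\rangle\ge\tau$, which is also true when $\tau<0$. Since $u\in U$,
$$\langle s,u\rangle+\|s\|^2/(2\kappa)\le\Psi(s)\le H.$$
These two inequalities give the bound on $\|s\|$.

Let $\pi^0$ be the probability vector on $U$ proportional to $e^{\langle s,w\rangle/\theta}$, and let $\Sigma:=\mathbb E_{\pi^0}ww^{\mathrm T}$. Let $D$ project onto the vectors of $E$ that are orthogonal to $u$ and to $k-1$ leading orthonormal eigenvectors of $\Sigma$. Then $\operatorname{rank}(P-D)\le k$. As $\operatorname{tr}\Sigma\le1$,
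$$\mathbb E_{\pi^0}\langle e,w\rangle^2\le1/k\quad\text{for every unit vector }e\text{ in the range of }D.\tag{3.3}$$

It remains to prove (3.1), which is clear if $Dx=0$. Otherwise $Px\ne0$. Let $s_1$ maximize $\langle\cdot,x\rangle$ over $G$, and let $\pi^1$ be the corresponding probability vector. The optimality conditions give
$$\Psi(s_1)=\Psi(s)=H,\qquad Px=\nu P\nabla\Psi(s_1)\quad\text{for some }\nu>0.$$
They also show that $P\nabla\Psi(s)$ is a multiple of $u$, so $D\nabla\Psi(s)=0$. Direct computation now yields
$$\rho(x)-\langle s,x\rangle=\nu\big[\Psi(s)-\Psi(s_1)-\langle\nabla\Psi(s_1),s-s_1\rangle\big]=\nu\Big[\theta\,\mathrm{KL}(\pi^1\|\pi^0)+\frac{\|s_1-s\|^2}{2\kappa}\Big].\tag{3.4}$$

Put $e:=Dx/\|Dx\|$ and $\xi(w):=\langle e,w\rangle\in[-1,1]$. Then
$$\|Dx\|=\nu\langle e,\nabla\Psi(s_1)-\nabla\Psi(s)\rangle=\nu\big[\mathbb E_{\pi^1}\xi-\mathbb E_{\pi^0}\xi+\langle e,s_1-s\rangle/\kappa\big].$$
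By (2.1), (3.3) and the inequality $e^\xi\le1+\xi+\xi^2$,
$$\mathbb E_{\pi^1}\xi-\mathbb E_{\pi^0}\xi\le\mathrm{KL}(\pi^1\|\pi^0)+1/k.$$
Moreover $\theta\langle e,s_1-s\rangle\le(\|s_1-s\|^2+\theta^2)/2$. Comparison with (3.4) gives
$$\theta\|Dx\|\le\rho(x)-\langle s,x\rangle+\nu\Big(\frac\theta k+\frac{\theta^2}{2\kappa}\Big).$$
Finally, convexity implies
$$\rho(x)=\nu\langle\nabla\Psi(s_1),s_1\rangle\ge\nu(\Psi(s_1)-\Psi(0))\ge\nu H/2.$$
Thus $\nu\le2\rho(x)/H$, and (3.1) follows. □

### 3.2. The strategy

From now on,
$$\Lambda:=\lceil\ln(2Kn)\rceil,$$
and $m_0$ is a sufficiently large constant. Call an integer $m\in[m_0,n]$ *admissible* if at least one of the following holds:
$$\text{(A)}\quad m\le n/\Lambda,\qquad\qquad\text{(B)}\quad m\ge m_0\Lambda^8.$$

**Theorem 3.4.** *There are constants $c_1\le1\le C_1$ with the following property. Let $m$ be admissible, let $1\le N\le m\Lambda/20$, and put*
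$$\Delta_0:=c_1m^{-1/2}e^{-C_1N/m}.$$
*Suppose that nonempty sets $Z_1,\dots,Z_N\subset\Re^n$, each of at most $K$ points, are presented one at a time. Then one can answer each $Z_t$, before seeing $Z_{t+1}$, with a nonempty finite set $S_t\subset B$, so that the functions $h_t(x):=\max_{g\in S_t}\langle g,x\rangle$ have these properties.*

(i) *For $z\in Z_t$ and $i>t$, we have $h_t(z)\ge0$ and $h_i(z)\le h_t(z)$.*

(ii) *There are $x^*\in B$ and $\Delta\in[\Delta_0,1]$ such that $h_t(x^*)\le-\Delta$ for all $t$, and $\langle g,x^*\rangle\ge-5\Delta$ for all $g\in S_N$.*

**Proof.** *Step 1: parameters.* If (A) holds, put $d:=n$ and $\ell:=1$. Otherwise put $d:=m$ and $\ell:=\Lambda$. We work in the first $d$ coordinates and replace the queries by their projections onto them. Define
$$\beta^2:=\frac dm,\qquad\theta^2:=\frac{80\ell}m,\qquad\eta:=\frac1{11\sqrt\ell}.$$
In both cases $\beta\ge1$, $\ell\beta^2\ge\Lambda$ and $\theta\le\eta/3$.

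Divide the rounds into consecutive blocks of $\ell$ rounds, the last of which may be shorter. There are at most $d/20+1\le d/10$ blocks.

*Step 2: the start of a block.* We maintain a subspace $E$, a convex set $Q\subseteq B$, a number $a>0$ and a nonnegative quadratic function $V$ with Hessian $a^{-2}I$. Let $\mu$ be the probability measure on $Q$ with density proportional to $e^{-V}$, and let $\bar x$ be its mean. Put
$$\Xi:=(2\pi a^2)^{-d/2}\int_Qe^{-V}\,dx\le1.$$
Initially $E=\Re^d$, $Q=B$, $a=1/(2\sqrt d)$ and $V(x)=\|x\|^2/(2a^2)$. Markov's inequality gives $\Xi\ge3/4$.

At the start of a block, as long as $\mathbb E_\mu\|x-\bar x\|^2<da^2/2$, we perform a *shrinking step*. We add $\|x-\bar x\|^2/(2a^2)$ to $V$, halve $a^2$, and update $\mu$ and $\bar x$. By Jensen's inequality, each such step multiplies $\Xi$ by at least
$$2^{d/2}e^{-d/4}\ge e^{d/11}.\tag{3.5}$$
So only finitely many steps occur. Afterwards we replace $E$ by $E\cap\bar x^\perp$. The objects $E,a,\mu,\bar x$ then stay fixed throughout the block.

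Let $P$ be the projector onto $E$. The codimension of $E$ is at most $d/10$. By Proposition 2.2, the covariance matrix of $\mu$ is at most $a^2I$. Since $P\bar x=0$, we get
$$0.4\,da^2\le\mathbb E_\mu\|Px\|^2\le da^2,\qquad\operatorname{Var}_\mu\|Px\|\le a^2.$$
As $d\ge m_0$, Chebyshev's inequality shows that the set
$$A:=\{x\in Q\mid a\sqrt d/2\le\|Px\|\le2a\sqrt d\}$$
has $\mu(A)\ge1/2$.

*Step 3: the tilts of round $t$.* For $z\in Z_t$, choose a unit vector $u_z\in E$ with $Pz=\|Pz\|u_z$.

In case (A), let $G_t:=E\cap(\eta/3)B$ and use Lemma 3.2.

In case (B), let $G_t$ be the set in Lemma 3.3, where $U$ consists of $0$ and all the vectors $u_z$ of rounds $1,\dots,t$, and
$$H:=\eta/6,\qquad\kappa:=\Lambda^{3/2},\qquad k:=\lfloor d\eta^2/9\rfloor.$$
Here $\ln|U|\le\ln(KN+1)\le2\Lambda$ and $\theta\le(80/m_0)^{1/2}\Lambda^{-7/2}$. For large $m_0$ this gives
$$\theta\ln|U|\le H/2,\qquad 2\kappa\theta\ln|U|\le\eta^2/12.$$
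Also $2\theta/(kH)=O(\theta\Lambda^{3/2}/m)$ and $\theta^2/(\kappa H)=O(1/m)$.

In both cases we obtain tilts $(s_z,D_z)$ for the vectors $u_z$, with a number $\omega$ independent of $t$, such that
$$\|s_z\|\le\eta/3,\qquad\sqrt{k/d}\le\eta/3,\qquad\omega=O(1/m).\tag{3.6}$$
Since $E$ only decreases and $U$ only increases, the sets $G_t$ decrease with $t$. So do their support functions $\rho_t$, which are nonnegative. By the choice of $u_z$,
$$\langle s_z,z\rangle=\rho_t(z),\qquad D_zz=0.\tag{3.7}$$

*Step 4: the new direction.* Let $v$ be Gaussian with mean zero and covariance $I/d$. Consider the conditions
$$\langle v,D_zx\rangle\le\theta\|D_zx\|,\qquad\|(P-D_z)v\|\le\sqrt{k/d}+\theta,\qquad\|v\|\le1+\theta,\tag{3.8}$$
where $z$ ranges over $Z_t$ and $x$ ranges over all earlier queries. There are at most $K^2N+K+1\le e^{4\Lambda}$ conditions. Each fails with probability at most $e^{-d\theta^2/2}=e^{-40\ell\beta^2}$. Hence (3.8) fails with probability at most $e^{-36\ell\beta^2}$.

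Put
$$A(v):=\{x\in A\mid-2\beta a\le\langle Pv,x\rangle\le-\beta a\}.$$
For $x\in A$, the variable $\langle Pv,x\rangle$ is centered Gaussian with standard deviation in $[a/2,2a]$. Bounding its density from below, we find
$$\Pr\{x\in A(v)\}\ge\frac{\beta}{2\sqrt{2\pi}}\,e^{-8\beta^2}\ge p:=e^{-10\beta^2}.$$
Thus $\mathbb E\,\mu(A(v))\ge p\mu(A)$. Since $\mu(A(v))\le\mu(A)$, the event $\mu(A(v))\ge p\mu(A)/2$ has probability at least $p/2$, which exceeds $e^{-36\ell\beta^2}$.

Choose a vector $v_t$ in this event that satisfies (3.8), and replace $A$ by $A(v_t)$. The answer in round $t$ is
$$S_t:=\{\lambda_t(s_z+D_zv_t)\mid z\in Z_t\},\qquad\lambda_t:=\tfrac12(1+\omega)^{-t}.$$
By (3.6) and (3.8), $S_t\subset B$. Moreover,
$$s_z+D_zv_t=Pv_t+w_z,\qquad w_z:=s_z-(P-D_z)v_t\in E,\qquad\|w_z\|\le\eta.\tag{3.9}$$

*Step 5: the end of a block.* At this point $\mu(A)\ge\frac12(p/2)^\ell\ge e^{-12\ell\beta^2}$. The block has produced at most $\ell K$ vectors $w_z$, all orthogonal to $\bar x$. By Proposition 2.2, the set of points $x$ with $|\langle w_z,x\rangle|>\beta a/2$ for at least one of them has $\mu$-measure at most
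$$2\ell K\,e^{-\beta^2/(8\eta^2)}\le2\ell K\,e^{-15\ell\beta^2}\le\tfrac12e^{-12\ell\beta^2}.$$
Now intersect $Q$ with all the slabs
$$-2\beta a\le\langle Pv_t,x\rangle\le-\beta a,\qquad|\langle w_z,x\rangle|\le\beta a/2$$
of this block. The new set $Q$ is convex, and $\Xi$ is multiplied by at least $e^{-13\ell\beta^2}$. By (3.9), every $x$ in the new set and every $g\in S_t$ from this block satisfy
$$-\tfrac52\lambda_t\beta a\le\langle g,x\rangle\le-\tfrac12\lambda_t\beta a.\tag{3.10}$$

*Step 6: conclusion.* For $z\in Z_t$, (3.7) gives $h_t(z)\ge\lambda_t\rho_t(z)\ge0$. For $i>t$, (3.8) and (3.1) give
$$h_i(z)\le\lambda_i(1+\omega)\rho_i(z)\le\lambda_t\rho_t(z).$$
This proves (i).

Let $j$ be the total number of shrinking steps. From (3.5), Step 5 and $\Xi\le1$,
$$jd/11\le13\beta^2(N+\ell)+1.$$
Since $\beta^2/d=1/m$ and $\ell\le m$, we get $j=O(1+N/m)$.

Let $a=2^{-j/2}/(2\sqrt d)$ be the final value of $a$, and put $\Delta:=\lambda_N\beta a/2$. By (3.6), $\Delta\ge\Delta_0$ for suitable constants $c_1,C_1$. Choose any $x^*$ in the final set $Q$, which has positive volume. Neither $a$ nor $\lambda_t$ ever increases, so (3.10) proves the inequalities in (ii). Finally $\Delta\le1$, because $x^*\in B$ and $S_N\subset B$. □

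### 3.3. Hard convex functions

We now add decreasing offsets, so that the answers are valid near each query, and repeat the strategy on smaller and smaller scales. Both devices follow [14].

**Lemma 3.5.** *Let $m,N,\Delta_0$ be as in Theorem 3.4 and let $J\ge1$ be an integer. Put*
$$q:=\Delta_0/64,\qquad\gamma:=q^{2J-1},\qquad\delta:=\gamma/(2N).$$
*Suppose that $JN$ nonempty batches $Z_t$ of at most $K$ points are presented one at a time, the last being $\{\hat x\}$. Then one can answer each $Z_t$ with a convex $1$-Lipschitz function $f^t$ so that $f:=f^{JN}$ satisfies:*

(i) *$f=f^t$ on $B(z,3\delta)$ for all $z\in Z_t$;*

(ii) *$\|x\|-1\le f^t(x)\le\|x\|+1$ for all $x$ and $t$;*

(iii) *there is $x^*\in B$ such that $f(x^*)\le-32\gamma$ and $f(y)-f(x^*)\ge12\gamma$, where $y:=(9\hat x+x^*)/10$.*

**Proof.** Divide the rounds into phases $p=0,\dots,J-1$ of $N$ rounds each. Put
$$r_p:=q^p/2,\qquad\sigma_p:=q^pr_p,\qquad x_0:=0,\qquad b_0:=0,\qquad\zeta:=\Delta_0/(8N).$$
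In phase $p$, apply Theorem 3.4 to the rescaled queries $(z-x_p)/r_p$. After $t$ rounds of the phase, define
$$\psi_t(x):=\max\Big\{\|x\|-2,\ \max_{i\le t}\big(h_i(x)-i\zeta\big)\Big\},\qquad f_{p,t}(x):=b_p+\sigma_p\psi_t\Big(\frac{x-x_p}{r_p}\Big).$$
The answer is the maximum of $f_{p,t}$ and the functions $f_{p',N}$ with $p'<p$. At the end of the phase, let $x_p^*$ be the point given by Theorem 3.4, and set
$$x_{p+1}:=x_p+r_px_p^*,\qquad b_{p+1}:=b_p-\sigma_p\Delta_0/2.$$

The function $f_{p,t}$ is $q^p$-Lipschitz. For $p'>p$ we have $\|x_{p'}-x_p\|\le2r_p$, so all the points $x_p$ lie in $B$. Since $\|x\|-2\le\psi_t(x)\le\|x\|$, (ii) follows.

To prove (i), let $z$ be a query in round $t$ of phase $p$, and let $\|x-z\|\le3\delta$. Note that $3\delta\le r_p\zeta/2$. By Theorem 3.4(i) and the offsets $i\zeta$, we have $f_{p,N}(x)=f_{p,t}(x)$. Writing $\varrho:=\|x-x_p\|/r_p$, we also have
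$$f_{p,t}(x)\ge b_p+\sigma_p\max\{\varrho-2,\ -\Delta_0/4\}.$$
On the other hand, for $p'>p$,
$$f_{p',N}(x)\le b_{p'}+q^{p'}\|x-x_{p'}\|\le b_p+\sigma_p\big[-\Delta_0/2+q(\varrho+2)\big].$$
The bracket is at most $-3\Delta_0/8$ if $\varrho\le6$, and at most $\varrho-2$ otherwise. So later phases do not change the value at $x$, which proves (i).

For (iii), put $x^*:=x_J$, $b:=b_{J-1}$ and $\Gamma:=\sigma_{J-1}\Delta$, where $\Delta$ belongs to the last phase. Then $\Gamma\ge32\gamma$, and $f_{J-1,N}(x^*)\le b-\Gamma$. For $p<J-1$,
$$f_{p,N}(x^*)\le f_{p,N}(x_{p+1})+2q^pr_{p+1}\le b_p-\tfrac{31}{32}\sigma_p\Delta_0.$$
Since $b\ge b_p-0.51\,\sigma_p\Delta_0$ and $\Gamma\le q^2\sigma_p$, this is also at most $b-\Gamma$. Hence
$$f(x^*)\le b-\Gamma\le-32\gamma.$$

By Theorem 3.4, an affine piece of the last round is a minorant of $f$ whose value is at least $b-\Gamma/8$ at $\hat x$ and at least $b-\Gamma/8-5\Gamma$ at $x^*$. Therefore $f(y)\ge b-5\Gamma/8$, and $f(y)-f(x^*)\ge3\Gamma/8\ge12\gamma$. □

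## 4. Complexity bounds

In this section $c>0$ and $\varepsilon_0>0$ are sufficiently small, $n_0$ is sufficiently large, and
$$n\ge n_0,\qquad0<\varepsilon\le\varepsilon_0,\qquad1\le K\le e^{cn}.\tag{4.1}$$
Define
$$m^*:=\begin{cases}n&\text{if }K\le\exp(cn^{1/9}),\\ \lfloor n/\Lambda\rfloor&\text{otherwise.}\end{cases}$$
Then $\Lambda\ge20$ and $m^*\ge m_0$. Every integer in $[m_0,m^*]$ is admissible. Indeed, in the first case $m_0\Lambda^9\le n$, so (B) holds whenever (A) fails.

### 4.1. The lower bound

**Lemma 4.1.** *Under (4.1), the parameters $m,N,J$ of Lemma 3.5 can be chosen so that $\gamma\ge\varepsilon$ and $JN\ge c\,\mathcal N(m^*,\varepsilon)$.*

**Proof.** Write $q=c_2m^{-1/2}e^{-C_1N/m}$, where $c_2:=c_1/64$. Take
$$m:=\min\big\{m^*,\ \lfloor(c_2e^{-C_1}/\varepsilon)^2\rfloor\big\},\qquad Y:=\ln\frac{c_2}{\varepsilon\sqrt m}\ge C_1.$$
This $m$ is admissible when $\varepsilon_0$ is small.

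If $Y\le C_1\Lambda/20$, take $J=1$ and $N=\lfloor mY/C_1\rfloor$. Then $\gamma=q\ge\varepsilon$.

Otherwise take $N=\lfloor m\Lambda/20\rfloor$. Then $q\ge\varepsilon$ and $\ln(1/q)=O(\Lambda)$. Let $J$ be the largest integer with $q^{2J-1}\ge\varepsilon$. Then $(2J+1)\ln(1/q)>\ln(1/\varepsilon)\ge Y$.

In both cases $JN=\Omega(mY)$. If $m<m^*$, then $m=\Omega(\varepsilon^{-2})$. If $m=m^*$, then $\ln(2+1/(m\varepsilon^2))=O(Y)$. This proves the lemma. □

**Theorem 4.2.** *Suppose that (4.1) holds. Consider a deterministic $K$-parallel method that uses fewer than $c\,\mathcal N(m^*,\varepsilon)$ rounds and receives the germ of the objective at every query. There is $\tilde f\in\mathcal F$ for which its output satisfies*
$$\tilde f(\hat x)-\min\tilde f>\varepsilon.$$
*If $\hat x\in B$, then also $\operatorname{gap}(\hat x)>\varepsilon$ for the VIP with $F=\nabla\tilde f$ and $X=B$.*

**Proof.** Choose the parameters by Lemma 4.1. Run the method against the strategy of Lemma 3.5, answering the queries of round $t$ with the germs of $\mathcal S_\delta f^t$. Add dummy rounds if necessary, and present the output as the last batch.

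Put $\tilde f:=\mathcal S_\delta f$. By Proposition 2.1 and Lemma 3.5(i), all the answers are correct for $\tilde f$. Since the method is deterministic, its output on $\tilde f$ is $\hat x$.

The function $\tilde f$ is coercive. Each of its minimizers $x$ satisfies $f(x)\le f(x^*)+4\delta<0$, and so lies in $B$ by Lemma 3.5(ii). Thus $\tilde f\in\mathcal F$.

By Lemma 3.5(iii), $\tilde f(y)-\tilde f(x^*)\ge12\gamma-4\delta\ge10\gamma$. By convexity, the same lower bound holds with $\hat x$ in place of $y$. If $\hat x\in B$, then $y\in B$, and
$$\operatorname{gap}(\hat x)\ge\langle\nabla\tilde f(y),\hat x-y\rangle=\tfrac19\langle\nabla\tilde f(y),y-x^*\rangle\ge\tfrac{10}9\gamma>\varepsilon.\qquad\square$$

### 4.2. A matching sequential method

For $\varepsilon\ge n^{-1/2}$ and for $\varepsilon\le1/n$, the matching upper bounds come from the classical projection and cutting plane methods [15]; see also [19] for sequential complexity across dimensions. We include a proof that covers every $\varepsilon$, without claiming novelty for it. It uses a potential akin to the Steiner potential of [12].

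**Proposition 4.3.** *Let $F$ be monotone with $\|F\|\le1$ on $B$, and let $0<\varepsilon\le1$. A deterministic method with $K=1$ finds $\hat x\in B$ with $\operatorname{gap}(\hat x)\le\varepsilon$ in $O(\mathcal N(n,\varepsilon))$ rounds. If $F=\nabla f$, then also $f(\hat x)-\min_Bf\le\varepsilon$.*

**Proof.** It suffices to find points $z_i\in B$ and convex weights $\alpha_i$ with
$$\max_{x\in B}\sum_i\alpha_i\langle F(z_i),z_i-x\rangle\le\varepsilon,\tag{4.2}$$
and to take $\hat x=\sum_i\alpha_iz_i$. The iteration $z_{i+1}=\Pi_B(z_i-\varepsilon F(z_i))$, started at $0$, achieves (4.2) with equal weights after $\lceil\varepsilon^{-2}\rceil$ steps.

For the other bound, put $\tau:=\varepsilon/3$. For a nonempty compact convex set $Q$, define
$$W(Q):=\int_{\Re^n}e^{-\operatorname{dist}(x,Q)^2/(2\tau^2)}\,dx\ge(2\pi\tau^2)^{n/2}.$$
Let $\nu$ be the corresponding probability measure and $z$ its mean. Integration by parts gives $\mathbb E_\nu(x-\Pi_Q(x))=0$, so $z\in Q$. The Jacobian of $\Pi_Q$ is symmetric positive semidefinite almost everywhere [18, Theorem 2.3]. Hence, for $g:=F(z)$, a second integration by parts gives
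$$\mathbb E_\nu\langle g,x-\Pi_Q(x)\rangle^2=\tau^2\,\mathbb E_\nu\langle g,(I-\Pi_Q'(x))g\rangle\le\tau^2.$$

By Grünbaum's inequality for log-concave measures [13], $\nu\{\langle g,x-z\rangle\ge0\}\ge1/e$. Together with Chebyshev's inequality, this shows that $\langle g,\Pi_Q(x)-z\rangle\ge-2\tau$ on a set of $\nu$-measure at least $1/e-1/4$.

Let $Q':=\{x\in Q\mid\langle g,x-z\rangle\le-\varepsilon\}$, and suppose that it is nonempty. On the set just found,
$$\operatorname{dist}(x,Q')^2\ge\operatorname{dist}(x,Q)^2+\|\Pi_{Q'}(x)-\Pi_Q(x)\|^2\ge\operatorname{dist}(x,Q)^2+\tau^2.$$
Therefore $W(Q')\le0.97\,W(Q)$.

For $0<\alpha<1$ we have $\operatorname{dist}(x,B)^2\ge\alpha\|x\|^2-\alpha/(1-\alpha)$. Choosing $\alpha/(1-\alpha)=n\tau^2$ gives
$$W(B)\le(2\pi\tau^2)^{n/2}\,\big[e\,(1+1/(n\tau^2))\big]^{n/2}.$$
So, starting from $Q=B$, the set becomes empty after $O(n\ln(2+1/(n\varepsilon^2)))$ cuts. Every $x\in B$ then satisfies $\langle F(z_i),z_i-x\rangle<\varepsilon$ for some query $z_i$. The minimax theorem yields (4.2). □

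Theorem 4.2 and Proposition 4.3 together give the main result.

**Theorem 4.4.** *Let $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $1\le K\le\exp(cn^{1/9})$. The worst-case number of rounds of the best deterministic $K$-parallel method is*
$$\Theta\Big(\min\Big\{\frac1{\varepsilon^2},\ n\ln\Big(2+\frac1{n\varepsilon^2}\Big)\Big\}\Big)$$
*for each of the following problems:*

(i) *finding $\hat x\in B$ with $\operatorname{gap}(\hat x)\le\varepsilon$, for continuous monotone $F$ with $\|F\|\le1$;*

(ii) *minimizing $f\in\mathcal F$ to within $\varepsilon$.*

*The implied constants do not depend on $K$, $n$ or $\varepsilon$.*

At $\varepsilon=n^{-1/2}$, problem (ii) thus needs $\Omega(n)$ deterministic rounds. The randomized method of [3, Theorem 4] solves it with high probability in $\widetilde O(n^{2/3})$ rounds and with polynomially many evaluations. Hence no deterministic rule with at most $\exp(cn^{1/9})$ points per round can take the place of its sampling and keep this guarantee.

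### 4.3. Consequences

We will use the fact that
$$\mathcal N(m^*,\varepsilon)\ge m^*\ln(1/\varepsilon)\quad\text{for }\varepsilon\le1/n.\tag{4.3}$$
We begin with the class considered by Nemirovski [14].

**Corollary 4.5.** *Suppose that (4.1) holds and $\varepsilon\le n^{-2}$. A deterministic $K$-parallel first-order method needs $\Omega(m^*\ln(1/\varepsilon))$ rounds to minimize all continuous convex functions $[-1,1]^n\to[0,1]$ to within $\varepsilon$. For $K\le\exp(cn^{1/9})$, the complexity of this class is $\Theta(n\ln(1/\varepsilon))$.*

**Proof.** The functions $\tilde f$ in Theorem 4.2 have a minimizer in the cube and satisfy $|\tilde f|\le2\sqrt n$ there. So $1/2+\tilde f/(4\sqrt n)$ belongs to the class. Apply Theorem 4.2 and (4.3) with accuracy $4\sqrt n\,\varepsilon\le\sqrt\varepsilon\le1/n$. The upper bound is attained by the center of gravity method [15]. □

The next result shows that accelerated gradient descent [16] cannot be improved by more than a constant factor until its number of steps reaches the order of $m^*$.

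**Corollary 4.6.** *Suppose that (4.1) holds and $L\ge\varepsilon/\varepsilon_0$. On the functions in $\mathcal F$ with an $L$-Lipschitz gradient, a deterministic $K$-parallel method needs*
$$\Omega\big(\min\{\varepsilon^{-2},\ \sqrt{L/\varepsilon},\ m^*\}\big)$$
*rounds to guarantee accuracy $\varepsilon$, in function value or in the gap.*

**Proof.** Use $J=1$ and $N=m$ in Lemma 3.5, so that $\gamma=c_3m^{-1/2}$ for a constant $c_3$. If $\varepsilon\le\gamma$, run the proof of Theorem 4.2 with the function $(\varepsilon/\gamma)\tilde f\in\mathcal F$. Both errors then exceed $\varepsilon$. The gradient has Lipschitz constant at most $\varepsilon/(\gamma\delta)=2\varepsilon m^2/c_3^2$. Take the largest $m\le m^*$ for which $\varepsilon\le\gamma$ and this constant is at most $L$. It is at least $m_0$ when $\varepsilon_0$ is small, and it has the stated order. □

Finally we return to (1.2), where the unknown object is the constraint set.

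**Corollary 4.7.** *Suppose that (4.1) holds, $R\ge1$ and $R\varepsilon\le n^{-4}$. Consider the VIPs with the constant map $F\equiv e_{n+1}$ over closed convex sets $X\subset\Re^{n+1}$ whose solution set is nonempty and contained in $2B$. Suppose that a deterministic method evaluates $\Pi_X$ in each round at no more than $K$ points, all of norm at most $R$. Then it needs*
$$\Omega\big(m^*\ln(1/(R\varepsilon))\big)$$
*rounds to guarantee an output in $X$ with gap at most $\varepsilon$.*

**Proof.** Apply Lemma 4.1 with accuracy $\varepsilon':=n\sqrt{R\varepsilon}\le(R\varepsilon)^{1/4}\le1/n$. By (4.3), $JN=\Omega(m^*\ln(1/(R\varepsilon)))$.

Put $\sigma:=\delta/R$. Present the first $n$ coordinates of the queries to the strategy of Lemma 3.5. Answer round $t$ with the projections onto the epigraph of $\sigma f^t$, and let $X$ be the epigraph of $\sigma f$.

By Lemma 3.5(ii), a query $(z,\tau)$ has distance at most $3R$ from each of these epigraphs. Their nonzero normals are positive multiples of vectors $(\sigma g,-1)$ with $\|g\|\le1$. So the first $n$ coordinates of either projection lie in $B(z,3R\sigma)=B(z,3\delta)$. The two epigraphs coincide over this ball, and hence the two projections are equal. All the answers are therefore correct for $X$.

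The solutions of the VIP are the points $(x,\sigma f(x))$ with $x$ a minimizer of $f$. By Lemma 3.5(ii) and (iii), they exist and lie in $2B$.

If the method uses fewer than $JN$ rounds and outputs $(\hat x,\hat\tau)\in X$, its gap is
$$\hat\tau-\sigma\min f\ge12\sigma\gamma=\frac{6\gamma^2}{NR}\ge\frac{6\varepsilon'^2}{n^2R}>\varepsilon.$$
Here we used Lemma 3.5(iii), convexity and $N\le n^2$. □

A restriction on $R\varepsilon$ is necessary in Corollary 4.7, since the single point $\Pi_X(-Re_{n+1})$ has gap at most $1/R$.

## 5. Concluding remarks

We have determined, up to an absolute constant, the deterministic worst-case complexity of bounded monotone variational inequality problems on the ball for all batch sizes up to $\exp(cn^{1/9})$. In this range the order does not depend on the batch size. Thus the difficulty that Sun and Qi noted in evaluating a convolution cannot be overcome by a better deterministic integration rule. A worst-case gain from batches of this size requires either randomness or additional information about the problem.

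Several questions are left open.

- The exponent $1/9$ has not been optimized. For larger $K\le e^{cn}$, our upper and lower bounds differ by a factor $O(\ln(2Kn))$.
- Corollary 4.5 does not cover constant accuracy on the cube.
- Corollary 4.6 uses gradient maps only, so it does not decide whether the $O(L/\varepsilon)$ rate for general Lipschitz monotone maps can be improved by deterministic batches.
- We have not treated a known affine map $F$ combined with projections of arbitrary points.

## References

[1] E. Balkanski, Y. Singer, Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization, arXiv:1808.03880, 2018.

[2] I. Bárány, Z. Füredi, Computing the volume is difficult, Discrete Comput. Geom. 2 (1987) 319–326.

[3] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li, A. Sidford, Complexity of highly parallel non-smooth convex optimization, Advances in Neural Information Processing Systems 32, 2019; arXiv:1906.10655.

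[4] L.A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, Comm. Math. Phys. 214 (2000) 547–563.

[5] Y. Carmon, A. Jambulapati, Y. Jin, Y.T. Lee, D. Liu, A. Sidford, K. Tian, ReSQueing parallel and private stochastic convex optimization, Proceedings of FOCS, 2023.

[6] C.B. Chua, L.T.K. Hien, A superlinearly convergent smoothing Newton continuation algorithm for variational inequalities over definable sets, SIAM J. Optim. 25 (2015) 1034–1063.

[7] J. Diakonikolas, C. Guzmán, Lower bounds for parallel and randomized convex optimization, J. Mach. Learn. Res. 21 (2020); arXiv:1811.01903.

[8] J.C. Duchi, P.L. Bartlett, M.J. Wainwright, Randomized smoothing for stochastic optimization, SIAM J. Optim. 22 (2012) 674–701.

[9] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Related Fields 176 (2020) 737–755.

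[10] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1–14.

[11] A. Jambulapati, A. Sidford, K. Tian, Closing the computational-query depth gap in parallel stochastic convex optimization, arXiv:2406.07373, 2024.

[12] A. Liu, R. Paes Leme, J. Schneider, Optimal contextual pricing and extensions, Proceedings of SODA, 2021.

[13] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.

[14] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994) 451–463.

[15] A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[16] Y. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, Boston, 2004.

[17] L. Qi, D. Sun, Smoothing functions and smoothing Newton method for complementarity and variational inequality problems, J. Optim. Theory Appl. 113 (2002) 121–147.

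[18] D. Sun, L. Qi, Solving variational inequality problems via smoothing-nonsmooth reformulations, J. Comput. Appl. Math. 129 (2001) 37–62.

[19] Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288, 2026.
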